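# Robust Policies without the Markov Assumption, with an Application to Proactive ICU Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment policies are often computed from a Markov Decision Process (MDP) fitted to pooled transition counts. Robust MDPs protect such policies against errors in the fitted matrix. They still assume that the recorded state is Markov, which generally fails when patients differ in persistent, unrecorded ways. We remove this assumption. Our uncertainty set contains every history-dependent environment whose expected transition counts under the logging policy lie in a given polyhedron. In particular, it contains every partially observable MDP that agrees with the data, whatever its number of hidden states. We show that an $\epsilon$-optimal robust policy can be computed in time polynomial in the input size, the effective horizon and $1/\epsilon$. This policy remembers a single number, its discounted likelihood ratio against the logging policy. When only the final outcome is rewarded and only the counts are constrained, one linear program solves the problem exactly. In contrast, the same problem is NP-hard if the environment is required to be Markov. For proactive transfers to the Intensive Care Unit (ICU), we prove that a threshold drawn once per patient is optimal. In the basic undiscounted model, the optimal transfer set is a minimum cut in the graph of transition counts, and this yields a nearly optimal policy for a hospital with limited capacity.

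## 1. Introduction.

Grand-Clément, Chan, Goyal and Escobar (2020) study when to move a ward patient to the ICU before the patient deteriorates. They fit a Markov chain to a severity score, prove that a threshold policy is optimal, and extend this result to a *factor matrix* uncertainty set around the fitted matrix. They motivate this set by underlying traits such as genetics and demographics.

Such traits persist throughout a hospital stay, so their effect is to make the score non-Markovian. However, every element of a factor matrix uncertainty set is a Markov chain. As the dataset grows, the confidence intervals shrink to the pooled transition matrix whether or not the score is Markov. The resulting policy can then be worse than transferring nobody (Section 4.2). The authors list the sufficiency of the score among the limitations of their work, and they set aside partially observable MDPs (POMDPs) as intractable.

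Our goal is to find the best guarantee that the transition counts support when the Markov property is not assumed. We do this for general finite MDPs. Our main contributions are the following.

**Tractability without the Markov assumption.** We give a fully polynomial additive approximation scheme for the robust problem over all environments consistent with the counts (Theorem 3.1). The counts may lie in any polyhedron, and rectangular bounds on individual transitions may be added. Without such bounds, and with rewards only on the final outcome, the problem is exactly a linear program of polynomial size (Theorem 3.2).

**Structure of worst cases and of optimal policies.** The worst case needs one hidden number per patient, and the policy needs one number of memory. For a binary outcome, such as survival, and no rectangular bounds, a stationary policy is optimal.

**Matching hardness results.** Restoring the Markov assumption makes the problem NP-hard to approximate (Proposition 2.3). With running rewards, exact computation is #P-hard and memory is necessary (Proposition 3.3).

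**Proactive transfers.** Random thresholds are optimal without any monotonicity assumption (Theorem 4.1). With a constant transfer reward and no discounting, the optimal policy is a minimum cut (Theorem 4.2). For binary outcomes and at most $m$ transfers per period, two nested cuts come within $\sqrt m/2$ of the optimal robust loss per period (Theorem 4.3).

We review related work next. Section 2 introduces the model, Section 3 solves it, and Section 4 treats ICU transfers. The longer proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.

### 1.1 Related work.

**Robust MDPs.** Rectangular uncertainty sets (Iyengar 2005, Nilim and El Ghaoui 2005) and factor matrix sets (Goh et al. 2018, Goyal and Grand-Clément 2023) admit dynamic programming. General non-rectangular sets are NP-hard (Wiesemann et al. 2013); see Grand-Clément (2026) for a recent account. A rectangular set with a history-dependent adversary does cover non-Markovian environments. However, it lets all transitions deteriorate at once, even though the data rule this out. Our count constraints exclude such environments.

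**Hidden states and offline data.** Optimal control of a given POMDP is undecidable (Madani et al. 2003), and optimizing its stationary policies is NP-hard (Vlassis et al. 2012). Hu and Wager (2023) evaluate policies in POMDPs under a mixing assumption. Huang et al. (2024) give statistical guarantees for robustness around a nominal non-Markovian model. Kallus and Zhou (2020) and Alvarez and Ferrando (2026) allow a confounded logging policy, but their latent factors do not persist. We allow arbitrary persistence and require an unconfounded logging policy.

**Stopping under unknown dependence.** This literature is the closest to our work. Müller and Rüschendorf (2001) determine the smallest and largest optimal stopping values given one-dimensional marginals. Hobson and Neuberger (2017) compute the *largest* value of an American option by a linear program over models with two hidden regimes. Kleer and Noordenbos (2025) use random thresholds when only the law of the maximum is known. These works treat stopping only. To our knowledge, no polynomial-time method was known for maximin control given transition counts.

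**Origin of the techniques.** Using a continuation value as a state variable comes from contract theory (Spear and Srivastava 1987), as does using its multiplier as a state variable (Marcet and Marimon 2019). Hutter (2016) aggregates the histories of a non-Markovian process by their optimal values. We combine these ideas with the count constraints, under which the multiplier becomes a likelihood ratio.

## 2. Model and uncertainty set.

### 2.1 Dynamics and policies.

There are $n$ nonterminal states and a finite set $Z$ of terminal states. The initial state $i_0\in[n]$ has law $p_0$. In state $i\in[n]$, the decision-maker either *stops* and receives $g_i$, or picks an action $a$ in a finite nonempty set $A_i$, receives $r_{ia}$ and moves to a new state. Reaching $z\in Z$ ends the episode with reward $g_z$.

A *policy* $\pi$ makes these choices as a randomized function of the history $\eta=(i_0,a_0,\dots,i_t)$. An *environment* $T$ specifies a law $T(\cdot\mid\eta,a)$ of the next state for every history and action. It is *Markov* if this law depends only on $(i_t,a)$. If $\tau$ is the time at which the episode ends, the expected reward is
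$$R(\pi,T)=\mathbb E^{\pi,T}\Big[\sum_{t<\tau}\lambda^t r_{i_ta_t}+\lambda^\tau g_{i_\tau}\mathbf 1\{\tau<\infty\}\Big].$$

**Assumption 2.1.** We have $\lambda\in(0,1]$, $0\le g_j\le1$ for all states $j$, and $0\le r_{ia}\le1-\lambda$.

For $\lambda<1$ this is a normalization. For $\lambda=1$ it says that only the final outcome is rewarded. A model without a stopping option is the case $g_i=0$, since continuing earns at least zero.

### 2.2 Model of uncertainty set.

The data come from a known *logging policy* $b$. It never stops, and in state $i$ it picks action $a$ with probability $b_{ia}>0$. The *transition counts* of an environment are
$$f^T_{iaj}=\sum_{t\ge0}\mathbb P^{b,T}(i_t=i,\ a_t=a,\ i_{t+1}=j).$$
Their empirical version is the table from which an MDP is usually fitted.

Let $\mathcal F$ be a polyhedron of count vectors, such as a confidence region. For each $(i,a)$, let $\mathcal P_{ia}$ be a polytope of laws of the next state, which we call a *local set*. All are described by rational linear inequalities. We define
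$$\mathcal U=\Big\{T\ \Big|\ f^T\text{ is finite},\ f^T\in\mathcal F,\ \ T(\cdot\mid\eta,a)\in\mathcal P_{ia}\text{ for all }a\text{ and all }\eta\text{ ending in }i\Big\},$$
and we study
$$R^*=\sup_\pi\inf_{T\in\mathcal U}R(\pi,T).$$

The set $\mathcal F$ constrains population averages, while the local sets bound how much one patient can differ from another. We say that the local sets are *unrestricted* if each is the whole simplex.

Any POMDP whose observations are our states induces an environment, by conditioning on the observed history. This environment belongs to $\mathcal U$ if its counts are in $\mathcal F$ and the law of the next observation given the hidden state is in $\mathcal P_{ia}$. Arbitrary mixtures of patient types are a special case. Richer statistics, such as counts of three consecutive scores, are handled by enlarging the state.

**Assumption 2.2.** The set $\mathcal U$ contains a Markov environment $T^0$ in which $b$ visits each $i\in[n]$ with positive probability.

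The fitted MDP is the natural candidate for $T^0$. Assumptions 2.1 and 2.2 hold throughout the paper.

An *effective horizon* is a number $H$ such that $\mathbb E^{\pi,T}[\sum_{t\le\tau}\lambda^t\mathbf 1\{i_t\in[n]\}]\le H$ for all $\pi$ and all $T\in\mathcal U$. If $\lambda<1$, we can take $H=1/(1-\lambda)$. If each state has a single action and $\mathcal F$ is bounded, we can take $H=\max_{f\in\mathcal F}\|f\|_1$.

### 2.3 Challenges.

The set $\mathcal U$ is infinite-dimensional and not rectangular. Moreover, it is defined by what happens under $b$, whereas the reward is earned under $\pi$. Keeping only its Markov elements does not help.

**Proposition 2.3.** *If $\mathcal U$ is replaced by its Markov elements, it is NP-hard to approximate the robust value within $1/(20n)$. This holds even with $\lambda=1$, unrestricted local sets, binary outcomes and episodes of at most two transitions.*

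The proof is in Appendix E. Over the whole of $\mathcal U$, we will solve these same instances exactly in polynomial time.

## 3. Computing optimal robust policies.

### 3.1 A linear program for the worst case.

We let the adversary attach to each patient a hidden *level* $v$. The level is a promise that no policy can earn more than $v$ from then on.

A *grid* is a finite set $G\subset[0,1]$ containing $1$ and $g_1,\dots,g_n$. It has *mesh* $\delta$ if $G\cap[v,v+\delta]\ne\emptyset$ for all $v\in[0,1]$. Let $G_i=G\cap[g_i,1]$ for $i\in[n]$, and let $G_z=\{g_z\}$ for $z\in Z$. A *lifted state* is a pair $(j,w)$ with $w\in G_j$.

For $v\in\mathbb R$, let $D_{ia}(v)$ be the polytope of laws $q$ on lifted states such that
$$\Big(\sum_w q(j,w)\Big)_j\in\mathcal P_{ia},\qquad r_{ia}+\lambda\sum_{j,w}q(j,w)\,w\le v.\tag{3.1}$$
The second condition says that the promise $v$ is kept after action $a$. By Assumption 2.1, it always holds when $v\ge1$.

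We denote by $\mathrm{LP}(G)$ the optimal value of the following program, in which $i\in[n]$, $v\in G_i$, $a\in A_i$, and $j$ is any state:
$$\begin{aligned}
\min\quad&\sum_{i,v}v\,x^0_{iv}\\
\text{s.t.}\quad&x^0\ge0,\quad x\ge0,\quad \sum_v x^0_{iv}=p_{0,i},\quad f\in\mathcal F,\quad y_{iva}\in b_{ia}x_{iv}\,D_{ia}(v),&&(3.2)\\
&x^0_{iv}+\sum_{i',v',a'}y_{i'v'a'}(i,v)-x_{iv}=0,&&(3.3)\\
&\sum_{v,w}y_{iva}(j,w)-f_{iaj}=0.&&(3.4)
\end{aligned}$$
Here $x^0$ is the initial law of the lifted state, $x$ counts visits under $b$, and $y$ counts transitions. With the convention $0\cdot\emptyset=\{0\}$, the last constraint in (3.2) is the homogenized form of (3.1), so it is linear.

The program is feasible, because we can put the counts of $T^0$ on level $1$. Its objective lies in $[0,1]$.

### 3.2 The likelihood ratio policy.

Let $h_{iv}$ and $c_{iaj}$ be optimal multipliers of (3.3) and (3.4), and set $h_{jw}=0$ for $j\in Z$. For $\rho,\sigma\ge0$, define the concave functions
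$$U_j(\rho)=\min_{w\in G_j}\{\rho w+h_{jw}\},\qquad Q_{ia}(\sigma)=\sigma r_{ia}+\min_{p\in\mathcal P_{ia}}\sum_jp_j\big(c_{iaj}+U_j(\lambda\sigma)\big).$$

The policy $\pi^G$ stores a weight $\rho$, initially equal to $1$. In state $i$, it picks a maximizer of
$$M_i(\rho)=\max\Big\{\sigma_\emptyset g_i+\sum_ab_{ia}Q_{ia}(\sigma_a)\ \Big|\ \sigma\ge0,\ \ \sigma_\emptyset+\sum_ab_{ia}\sigma_a=\rho\Big\}.\tag{3.5}$$
It stops with probability $\sigma_\emptyset/\rho$. It plays $a$ with probability $b_{ia}\sigma_a/\rho$, and then replaces $\rho$ by $\lambda\sigma_a$.

Thus the weight at time $t$ is $\lambda^t$ times the likelihood ratio of the past actions under $\pi^G$ and under $b$. Problem (3.5) becomes a linear program once the minimization over $p$ is dualized.

### 3.3 Theoretical guarantees.

We can now state our main result.

**Theorem 3.1.** *Let $H<\infty$ be an effective horizon and let $G$ have mesh $\delta$. Then*
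$$\mathrm{LP}(G)-\delta H\ \le\ \inf_{T\in\mathcal U}R(\pi^G,T)\ \le\ R^*\ \le\ \inf_{T\in\mathcal U}\sup_\pi R(\pi,T)\ \le\ \mathrm{LP}(G).\tag{3.6}$$
*Consequently $R^*=\inf_{T\in\mathcal U}\sup_\pi R(\pi,T)$. Moreover, an $\epsilon$-optimal robust policy can be computed in time polynomial in the input size, $H$ and $1/\epsilon$.*

The two middle inequalities are immediate. We prove the last inequality in Appendix A and the first in Appendix B. The consequences follow by taking $\delta\le\epsilon/H$, with $|G|=O(n+H/\epsilon)$.

Let us explain why the theorem holds. A solution of the linear program describes a hidden Markov model in which the level is a supermartingale under every policy, after accounting for rewards. This gives the upper bound. For the lower bound, the multipliers $c$ put a price on each logged transition, and pricing the counts removes the coupling between histories. What remains is a game with rewards earned under $\pi$ and prices paid under $b$. The past affects this game only through the state and the relative weight of these two terms, which is $\rho$.

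The discretization error often vanishes. We call $G$ *closed* if it contains every number $r_{ia}+\lambda w$ that is at least $g_i$, for all $i$, $a$ and all lifted states $(j,w)$.

**Theorem 3.2.** *Suppose that the local sets are unrestricted.*

1. *If $\lambda<1$ and $G$ is closed, then $R^*=\inf_{T}\sup_\pi R(\pi,T)=\mathrm{LP}(G)$, and $\pi^G$ is an optimal robust policy.*
2. *If $\lambda=1$, the same equalities hold for $G=\{0,1\}\cup\{g_j: j\in[n]\cup Z\}$, with no assumption on the horizon. An optimal robust policy of the form $\pi^G$ can be computed in polynomial time.*
3. *If $\lambda=1$, $g_i=0$ on $[n]$ and $g_z\in\{0,1\}$ on $Z$, then a stationary randomized policy is optimal.*

The proof is in Appendix C. The next result, proved in Appendix E, shows that the approximation and the memory in Theorem 3.1 cannot be removed.

**Proposition 3.3.** *Consider instances with $\lambda=1/2$, unrestricted local sets and a single count vector.*

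1. *Computing $R^*$ is #P-hard. Approximating it in time polynomial in the input size and $\log(1/\epsilon)$ would also solve a #P-hard problem in polynomial time.*
2. *There is an instance in which an optimal robust policy strictly improves on $b$, but no policy that depends only on the current state and time has a better guarantee than $b$.*

**Remark 3.4 (Estimation error).** Suppose that the local sets are unrestricted, that the true counts $f^*$ are in $\mathcal F$, and that $f^*\ge(1-\gamma)f$ for all $f\in\mathcal F$, where $\gamma\in(0,1)$. Scale any feasible solution by $1-\gamma$ and put the remaining counts $f^*-(1-\gamma)f$ on level $1$. This gives a feasible solution for $\{f^*\}$. Hence using $\mathcal F$ in place of $\{f^*\}$ lowers $\mathrm{LP}(G)$ by at most $\gamma$. The error is not amplified by the horizon or by the size of the likelihood ratios.

## 4. Proactive ICU transfers.

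In the single-patient model of Grand-Clément et al. (2020), the states are severity scores and stopping means a proactive transfer. The only other action is to wait, so we drop the index $a$. The logging policy never transfers proactively, so it is known and unconfounded.

In their notation, divide all rewards by $r_{RL}$ and set $r_i=r_W$ and $g_i=r_W+\lambda r_{PT}$. Their Assumption 3.1 then reads $r_W\le1-\lambda$, as in our Assumption 2.1.

### 4.1 Optimality of random threshold policies.

For $\theta\in[0,1]^n$, let $\pi^\theta$ be the following policy. It draws $\xi$ uniformly in $(0,1)$ at admission, and it transfers the patient at the first time $t$ such that $\theta_{i_t}<\lambda^t\xi$. For $\lambda=1$, this is a lottery over at most $n+1$ nested transfer sets.

**Theorem 4.1.** *Suppose that each state has a single action and that $H<\infty$. Then some $\pi^\theta$ is an optimal robust policy.*

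*Proof.* Fix a grid, and let $\theta_i$ maximize the concave function $Q_i(\sigma)-g_i\sigma$ on $[0,1]$. The weight never exceeds $1$, so $\sigma=\min\{\rho,\theta_i\}$ solves (3.5). By induction, the probability that $\pi^G$ has not stopped at any of the times $0,\dots,t$ along a given trajectory is
$$\min\Big\{1,\ \min_{s\le t}\lambda^{-s}\theta_{i_s}\Big\}.$$
The same formula holds for $\pi^\theta$. Theorem 3.1 therefore gives $\sup_\theta\inf_TR(\pi^\theta,T)=R^*$.

The formula is continuous in $\theta$, trajectories are almost surely finite, and rewards are bounded. Hence each $R(\pi^\theta,T)$ is continuous in $\theta$. The infimum over $T$ is then upper semicontinuous, so it attains its maximum on $[0,1]^n$. ∎

The scores are ranked by $\theta$, and this ranking need not agree with their numerical order.

For the rewards used in the experiments of Grand-Clément et al. (2020), a closed grid is small. Before normalization, $g_i\approx3706.9$, and the grid consists of this number and of $2000+3000\cdot0.95^k$ for $k=0,\dots,10$. With unrestricted local sets, Theorem 3.2 thus solves their model exactly with twelve hidden levels.

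### 4.2 A minimum cut characterization.

We now assume that $\lambda=1$, that the local sets are unrestricted, and that $\mathcal F=\{f\}$. It is convenient to work with losses. A transfer has loss $1-g_i=\kappa\in(0,1]$ in every score. Each terminal loss $\ell_z=1-g_z$ is either $0$ (recovery) or at least $\kappa$ (crash or death).

For $S\subseteq[n]$, define
$$N(S)=\sum_{j\in S}p_{0,j}+\sum_{i\in[n]\setminus S}\sum_{j\in S}f_{ij},\qquad B_i=\sum_{z\in Z}\ell_zf_{iz},\qquad L_\kappa(S)=\kappa N(S)+\sum_{i\in[n]\setminus S}B_i.$$
Think of $S$ as the set of scores that raise an alarm. Then $N(S)$ is the expected number of alarms per patient, counting repeated entries into $S$. The last sum is the loss from adverse events that occur while no alarm is on.

**Theorem 4.2.** *We have $R^*=1-\min_SL_\kappa(S)$. If $S$ is a minimizer, transferring at the first visit to $S$ is an optimal robust policy.*

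*Proof.* Consider the policy that transfers at the first visit to $S$. An untreated trajectory either enters $S$ at least once, or it ends from a score outside $S$. Hence the expected loss of this policy is at most $L_\kappa(S)$ in every $T\in\mathcal U$.

For the converse, build a network on $[n]$ with a source and a sink. The capacities are $p_{0,j}$ from the source to $j$, $f_{ij}$ from $i$ to $j\neq i$, and $B_i/\kappa$ from $i$ to the sink. The cut with $S$ on the sink side has capacity $L_\kappa(S)/\kappa$. By the max-flow min-cut theorem, there is a flow $\varphi$ of value $\min_SL_\kappa(S)/\kappa$. Let $s_i$ be its flow from $i$ to the sink, and set $\varphi_{ii}=\varphi_{iz}=0$.

We turn $\varphi$ into a feasible solution for $G=\{1-\kappa,1\}$. The total count out of $i$ equals the total count into $i$, including $p_{0,i}$. It is therefore at least $\sum_j\varphi_{ij}+s_i$. So we can choose $0\le e_{ij}\le f_{ij}-\varphi_{ij}$ with $\sum_je_{ij}=s_i$, filling the terminal states of positive loss first. Then
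$$\sum_z\ell_ze_{iz}\ge\min\{\kappa s_i,B_i\}=\kappa s_i.$$

Put $\varphi$ on level $1-\kappa$, including its flow out of the source. Send the counts $e_{ij}$ from $(i,1-\kappa)$ to $(j,1)$, or to $j$ itself if $j$ is terminal. Put all remaining counts and initial mass on level $1$. Constraints (3.3) and (3.4) hold by construction, and the last display gives (3.1) at level $1-\kappa$.

The objective value is $1-\min_SL_\kappa(S)$, and Lemma A.1 concludes the proof. ∎

**An example.** Patients start in score 1. From score 1, they recover or move to score 2, each with probability $1/2$. From score 2, they recover, return to score 1, or crash, with probabilities $1/2$, $1/3$ and $1/6$. A crash has loss $1$, and $\kappa=0.18$.

In the Markov model, never transferring has loss $0.1$. The optimal policy transfers in score 2 and has loss $0.09$.

Now consider the following four trajectories, where $R$ is recovery and $C$ is a crash.

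| Trajectory | $1,R$ | $1,2,R$ | $1,2,C$ | $1,2,1,R$ |
|---|---|---|---|---|
| Probability | $0.4$ | $0.3$ | $0.1$ | $0.2$ |

They have exactly the same transition counts as the Markov model. However, transferring in score 2 now has loss $0.108$, which is worse than never transferring. The minimum cut is $S=\emptyset$.

Grand-Clément et al. (2020) prove that uncertainty about the matrix leads to more transfers. This example shows that uncertainty about the Markov property can lead to fewer.

### 4.3 Incorporating the ICU capacity.

We keep the setting of Section 4.2, with $\ell_z\in\{0,1\}$. In each period, an independent Poisson number of patients with mean $\alpha$ is admitted. Their untreated trajectories are independent draws from an unknown $T\in\mathcal U$.

At most $m$ patients can be transferred per period, where $m$ is an integer. A *hospital policy* may use the entire past of all patients. Its loss $\Lambda(\pi,T)$ is the upper limit, as $k\to\infty$, of $1/k$ times the expected total loss of the patients admitted in the first $k$ periods. Let
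$$\Lambda^*=\min\big\{\alpha\,\mathbb E[L_\kappa(S)]\ \big|\ S\text{ is a random subset of }[n],\ \ \alpha\,\mathbb E[N(S)]\le m\big\}.\tag{4.1}$$

**Theorem 4.3.** *Every hospital policy satisfies $\sup_{T\in\mathcal U}\Lambda(\pi,T)\ge\Lambda^*$. Problem (4.1) has an optimal solution supported on two nested sets. Draw $S$ from this solution for each patient at admission, and transfer the patient at the first visit to $S$ if capacity remains. This policy has loss at most $\Lambda^*+\sqrt m/2$ for every $T\in\mathcal U$.*

The proof is in Appendix D. When $\alpha$ and $m$ grow proportionally, the gap per patient vanishes at rate $m^{-1/2}$. The bound does not depend on the number of scores or on the length of stay.

## 5. Conclusions and Discussion.

Transition counts support sharp and efficiently computable guarantees even when the recorded state is not Markov. The resulting policies are simple. They use one stored number in general, a random threshold for ICU transfers, and a minimum cut in the basic transfer model.

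Our analysis has three limitations. First, the logging policy must be known and must depend only on the recorded state. This holds for passively observed ward trajectories, but it can fail for observational treatment data. Second, the guarantee can be pessimistic when the state is coarse and the local sets are unrestricted. Enlarging the state or tightening the local sets reduces this pessimism, but we have not measured it on clinical data. Third, our capacity result covers only binary outcomes and a limit on transfers per period.

Two questions seem natural. One is to maximize the nominal reward subject to a guarantee over $\mathcal U$. The other is to extend Theorem 4.3 to a hospital in which crashes and direct admissions compete for the same beds.

## A. Proof of the upper bound in Theorem 3.1.

**Lemma A.1.** *For every grid $G$ and every $\gamma\in(0,1)$, there is $T\in\mathcal U$ such that $\sup_\pi R(\pi,T)\le\mathrm{LP}(G)+\gamma$.*

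*Proof.* Start from an optimal solution of the linear program.

**Step 1: removing unreachable flow.** Call a lifted state *reachable* if a path of positive entries of $y$ leads to it from the support of $x^0$. Let $K$ be the set of unreachable nonterminal lifted states. These states have no initial mass and receive flow only from $K$. The total flow out of $(i,v)$ is $x_{iv}$. Summing (3.3) over $K$ thus shows that all flow out of these states stays in $K$.

Remove this circulation and add it back with every level replaced by $1$. The promise in (3.1) is vacuous at level $1$, so feasibility is preserved. The counts and the objective do not change.

Now take a convex combination, with weight $\gamma$, with the solution that puts $T^0$ on level $1$. The objective increases by at most $\gamma$. By Assumption 2.2, every state $(i,1)$ is now reachable. Hence so is every state with $x_{iv}>0$.

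**Step 2: constructing the environment.** Consider the MDP on lifted states with initial law $x^0$ and transition laws
$$q_{iva}=\frac{y_{iva}}{b_{ia}x_{iv}}\in D_{ia}(v).$$
Under any policy, its nonterminal states stay in the support of $x$. Let $P$ be its transition matrix on this support under $b$.

By (3.3), we have $x=x^0+xP$, so $\sum_tx^0P^t\le x$. Every state in the support is reachable and has finitely many expected visits, so it is transient. Hence $I-P$ is invertible and $x$ is the vector of expected visits. By (3.4), the counts are $f\in\mathcal F$.

Let $T$ be the environment obtained by hiding the level. Given an observed history, the law of the next state is a mixture of marginals of the laws $q_{iva}$, so it lies in $\mathcal P_{ia}$. The mixing weights do not depend on the policy. On histories that cannot occur, we use $T^0$. Thus $T\in\mathcal U$.

**Step 3: bounding the reward.** Let $v_t$ be the level at time $t$. By (3.1), under every policy the process
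$$\sum_{s<t}\lambda^sr_{i_sa_s}+\lambda^tv_t,$$
stopped at $\tau$, is a bounded supermartingale. Since $v_t\ge g_{i_t}\geq 0$, its limit is at least the total reward. Therefore $R(\pi,T)\le\mathbb E[v_0]\le\mathrm{LP}(G)+\gamma$. ∎

Step 3 applies even to policies that observe the hidden level.

## B. Proof of the lower bound in Theorem 3.1.

For $v\in\mathbb R$, define
$$C_{ia}(v)=\min_{q\in D_{ia}(v)}\sum_{j,w}q(j,w)\,(c_{iaj}+h_{jw}),$$
with value $+\infty$ if $D_{ia}(v)$ is empty. This function is nonincreasing, and it is finite and constant on $[1,\infty)$.

**Step 1: duality.** Add to the objective $h$ times the left-hand side of (3.3) and $c$ times the left-hand side of (3.4). By linear programming duality, the minimum of this Lagrangian subject to (3.2) is $\mathrm{LP}(G)$. The Lagrangian equals
$$\sum_{i,v}(v+h_{iv})\,x^0_{iv}-c^\top f+\sum_{i,v}\Big(\sum_{a,j,w}y_{iva}(j,w)(c_{iaj}+h_{jw})-h_{iv}x_{iv}\Big).$$
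For each $(i,v)$, the last bracket is minimized separately over a cone. Its minimum is finite, so it is zero. We obtain
$$\sum_ab_{ia}C_{ia}(v)\ge h_{iv}\qquad\text{for all }i\in[n],\ v\in G_i,\tag{B.1}$$
$$\mathrm{LP}(G)=\sum_ip_{0,i}U_i(1)-\sup_{f\in\mathcal F}c^\top f.\tag{B.2}$$

**Step 2: one period.** We claim that for all $\rho\ge0$,
$$M_i(\rho)=\min_{v\ge g_i}\Big\{\rho v+\sum_ab_{ia}C_{ia}(v)\Big\}.\tag{B.3}$$
The right-hand side is a feasible and bounded linear program in $v$ and the laws $q_a$. Dualize the promise for action $a$ with multiplier $b_{ia}\sigma_a\ge0$, and the constraint $v\ge g_i$ with multiplier $\sigma_\emptyset\ge0$. Minimizing over $v\in\mathbb R$ forces $\sigma_\emptyset+\sum_ab_{ia}\sigma_a=\rho$. For a given marginal $p$ of $q_a$, it is optimal to put the mass $p_j$ on a level attaining $U_j(\lambda\sigma_a)$. The dual problem is therefore (3.5), which proves the claim.

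Take a minimizer $v\le1$ in (B.3), and choose $\hat v\in G\cap[v,v+\delta]$. Then $\hat v\in G_i$. By monotonicity of $C_{ia}$ and (B.1),
$$M_i(\rho)\ge\rho\hat v-\delta\rho+h_{i\hat v}\ge U_i(\rho)-\delta\rho.\tag{B.4}$$

**Step 3: change of measure.** Fix $T\in\mathcal U$. From now on, $\mathbb E$ and $\mathbb P$ refer to $(b,T)$. Let $\zeta$ be the time at which a terminal state is reached, so that $\mathbb E[\zeta]=\|f^T\|_1<\infty$.

The weight $\rho_t$ and the maximizer $\sigma^t$ chosen by $\pi^G$ are functions of the history. Once the weight is zero, both remain zero. By induction on $t$, every history $\eta$ of length $t$ satisfies
$$\lambda^t\,\mathbb P^{\pi^G,T}(\eta\text{ occurs, with no stop before }t)=\rho_t(\eta)\,\mathbb P(\eta).$$
Set $Y_t=\sigma^t_\emptyset g_{i_t}+\sigma^t_{a_t}r_{i_ta_t}\ge0$. The last identity gives
$$R(\pi^G,T)=\mathbb E\Big[\sum_{t<\zeta}Y_t+\rho_\zeta g_{i_\zeta}\Big],\qquad\sum_{t\ge0}\mathbb E[\rho_t;\,t<\zeta]\le H.\tag{B.5}$$

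**Step 4: telescoping.** On the event $\{t<\zeta\}$, the law of the next state belongs to $\mathcal P_{i_ta_t}$. The definition of $Q_{ia}$ and (B.4) then give
$$\mathbb E\big[Y_t+c_{i_ta_ti_{t+1}}+U_{i_{t+1}}(\rho_{t+1})\,\big|\,\eta\big]\ge M_{i_t}(\rho_t)\ge U_{i_t}(\rho_t)-\delta\rho_t.$$
Sum this over $t<k$. We use $U_z(\rho)=\rho g_z$ for terminal states and $U_i(\rho)\le\rho+\|h\|_\infty$ for the others. With the first part of (B.5), we get
$$\begin{aligned}
&R(\pi^G,T)+\mathbb E\Big[\sum_{t<\min\{\zeta,k\}}c_{i_ta_ti_{t+1}}\Big]+\mathbb E[\rho_k;\,k<\zeta]+\|h\|_\infty\,\mathbb P(k<\zeta)\\
&\qquad\ge\sum_ip_{0,i}U_i(1)-\delta\sum_{t<k}\mathbb E[\rho_t;\,t<\zeta].
\end{aligned}\tag{B.6}$$
Let $k\to\infty$. The second term on the left tends to $c^\top f^T$ by dominated convergence. The third tends to zero by (B.5), and the fourth tends to zero because $\zeta<\infty$ almost surely. Since $f^T\in\mathcal F$, identity (B.2) yields
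$$R(\pi^G,T)\ge\mathrm{LP}(G)-\delta H.\qquad∎$$

## C. Proof of Theorem 3.2.

**Part 1.** With unrestricted local sets, $C_{ia}$ is the nonincreasing lower convex envelope of the finitely many points $(r_{ia}+\lambda w,\ c_{iaj}+h_{jw})$. Its breakpoints, including the left endpoint of its domain, are among the numbers $r_{ia}+\lambda w$.

The minimum in (B.3) is therefore attained at $g_i$ or at one of these numbers that is at least $g_i$. Since $G$ is closed, this minimizer belongs to $G_i$. By (B.1), inequality (B.4) holds with $\delta=0$. Steps 3 and 4 of Appendix B, together with Lemma A.1, give the result.

**Part 2.** Here $r=0$, so the stated grid is closed and (B.4) again holds with $\delta=0$. In (B.6), it only remains to ensure that $\mathbb E[\rho_k;\,k<\zeta]\to0$.

We may assume that some terminal state has reward $0$. Otherwise, we add one and constrain its counts to be zero in $\mathcal F$. This changes neither $\mathrm{LP}(G)$ nor any reward. Indeed, since all $b_{ia}$ are positive, no policy can reach the new state.

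Now
$$Q_{ia}(\sigma)=\min_{j,w}\{\sigma w+c_{iaj}+h_{jw}\}$$
is piecewise linear, nondecreasing and bounded above. Hence all these functions are constant beyond some $\bar\sigma$, which is easily computed. In a maximizer of (3.5), replace each $\sigma_a$ by $\min\{\sigma_a,\bar\sigma\}$ and move the freed weight to $\sigma_\emptyset$. Since $g_i\ge0$, we still have a maximizer.

With this choice, $\rho_k\le\max\{1,\bar\sigma\}$, so the required limit holds. The linear program has polynomial size because $|G|\le n+|Z|+2$.

**Part 3.** Here $G=\{0,1\}$. Hence $Q_{ia}(\sigma)$ equals a constant plus $\min\{\sigma,d_{ia}\}$, for some $d_{ia}\ge0$. Let $d_i=\sum_ab_{ia}d_{ia}$. A bounded maximizer of (3.5) is
$$\sigma_a=d_{ia}\min\{1,\rho/d_i\}\ \text{ if }d_i>0,\qquad\sigma_a=0\ \text{ if }d_i=0.$$
The resulting optimal policy either stops with reward zero, or plays $a$ with conditional probability $b_{ia}d_{ia}/d_i$.

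Consider the stationary policy that never stops and plays $a$ with probability $b_{ia}d_{ia}/d_i$, following $b$ when $d_i=0$. The two policies can be coupled to agree until the first one stops. Rewards are nonnegative, so the stationary policy earns at least as much in every environment. ∎

## D. Proof of Theorem 4.3.

**Duality.** Since $L_\kappa+\mu N=L_{\kappa+\mu}$, linear programming duality gives
$$\Lambda^*=\max_{\mu\ge0}\Big\{\alpha\min_SL_{\kappa+\mu}(S)-\mu m\Big\}.$$
The number of entries into $S$ equals the number of exits from $S$, so $N(S)\ge\sum_{i\in S}B_i$. Hence $S=\emptyset$ minimizes $L_{\kappa'}$ for every $\kappa'\ge1$. We can therefore fix an optimal $\mu$ such that $\kappa'=\kappa+\mu\le1$.

**Lower bound.** Fix $\gamma>0$. The proof of Theorem 4.2, applied with transfer loss $\kappa'$, gives $T\in\mathcal U$ in which every single-patient policy has loss at least $\min_SL_{\kappa'}(S)-\gamma$.

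Take any hospital policy and any patient. Condition on the arrivals, on the untreated trajectories of all other patients, and on the random seed of the policy. The transfer decision for this patient is then a single-patient policy. Summing over the patients admitted in the first $k$ periods, we obtain
$$\mathbb E[\text{their total loss}]+\mu\,\mathbb E[\text{their number of transfers}]\ge k\alpha\Big(\min_SL_{\kappa'}(S)-\gamma\Big).$$
At most $mk$ of these transfers occur by period $k$. The expected number of these patients still in the ward afterwards is at most $\alpha\|f\|_1$. Dividing by $k$ gives $\Lambda(\pi,T)\ge\Lambda^*-\alpha\gamma$, and $\gamma$ is arbitrary.

**Two nested sets.** By complementary slackness, an optimal solution of (4.1) is supported on minimizers of $L_{\kappa'}$. This function is a multiple of a cut function, so it has a smallest minimizer $S^-$ and a largest minimizer $S^+$.

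For every minimizer $S$, we have $\kappa'N(S)=\min L_{\kappa'}-\sum_{i\notin S}B_i$. Thus $N(S^-)\le N(S)\le N(S^+)$. Some lottery over $S^-$ and $S^+$ therefore has the same value of $\mathbb E[N(S)]$ as the optimal solution. Since $L_\kappa=L_{\kappa'}-\mu N$, it also has the same value of $\mathbb E[L_\kappa(S)]$.

**Upper bound.** Each patient makes one request, at the first visit to $S$, and is never transferred if this request is denied. If all requests were granted, the expected loss per admission period would be at most $\Lambda^*$, by the first paragraph of the proof of Theorem 4.2. Each denial adds at most $1$ to the loss.

By Poisson thinning, the number $X$ of requests in any period is Poisson with mean $\nu\le\alpha\,\mathbb E[N(S)]\le m$. The expected number of denials in that period is
$$\mathbb E[(X-m)^+]\le\mathbb E[(X-\nu)^+]=\tfrac12\,\mathbb E|X-\nu|\le\tfrac12\sqrt m.$$
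Requests made after period $k$ by patients admitted by period $k$ number at most $\alpha\|f\|_1$ in expectation, so they do not affect the limit. ∎

## E. Proofs of the hardness results.

In this appendix, the local sets are unrestricted and $g_i=0$ on $[n]$. The terminal states are success, with reward $1$, and failure, with reward $0$. The logging policy is uniform. Stopping is dominated, so we ignore it.

**Proof of Proposition 2.3.** We use a concave penalty for fractional solutions, as in Wiesemann et al. (2013). Take a 3-SAT formula with $K$ variables and three literals per clause. Let $\mathcal X$ be the set of $z\in[0,1]^K$ such that the literal values in each clause sum to at least $1$. This set contains $(1/2,\dots,1/2)$.

There are $n=2K$ states $u_k$ and $s_k$, and the initial state is uniform among the $u_k$. Given $z\in\mathcal X$, the transitions are as follows.

- From $u_k$, action 1 leads to $s_k$ with probability $(1+z_k)/2$, and action 2 leads to $s_k$ with probability $(1-z_k)/2$. Otherwise the episode ends in failure.
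- From $s_k$, the single action leads to success with probability $1-z_k/2$, and to failure otherwise.

Under $b$, state $s_k$ is visited with probability $1/(2K)$ whatever $z$ is. The counts are therefore affine in $z$. Let $\mathcal F$ be the image of $\mathcal X$ under this affine map. The Markov elements of $\mathcal U$ are exactly the environments above.

Action 1 is optimal in each of them, so the robust value over Markov environments is
$$\min_{z\in\mathcal X}\frac1K\sum_k\frac{1+z_k}2\Big(1-\frac{z_k}2\Big)=\frac12+\frac1{4K}\min_{z\in\mathcal X}\sum_kz_k(1-z_k).$$
This equals $1/2$ if the formula is satisfiable. Otherwise, every $z\in\mathcal X$ has a coordinate in $[1/3,2/3]$, since rounding $z$ would otherwise satisfy every clause. The value is then at least $1/2+1/(18K)=1/2+1/(9n)$. ∎

**Proof of Proposition 3.3.** Let $\omega_1,\dots,\omega_K$ be positive integers with sum $W$. The episode passes through the states $1,\dots,K+1$ in order. In state $k\le K$, the action $a_k\in\{0,1\}$ earns $\lambda^{K+2-k}a_k\omega_k/W$. From state $K+1$, the episode ends in success or failure. The counts fix this structure and a failure probability $\phi$ under $b$.

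An environment is then a function $u:\{0,1\}^K\to[0,1]$ with mean $\phi$, where $u(a)$ is the failure probability after the action sequence $a$. Let $X(a)=\sum_ka_k\omega_k/W$. By the minimax equality in Theorem 3.1,
$$R^*=\lambda^{K+1}(1+t^*),\qquad t^*=\min_u\max_a\,\{X(a)-u(a)\}.$$
Let $\psi(t)=\mathbb E[(X-t)^+]$ for uniform $a$. For $t\ge0$, we have $(X-t)^+\le1$. Hence $t^*\le t$ if and only if $\psi(t)\le\phi$.

*Part 1.* Let $t=B/W$ for an integer $B\ge0$, and let $\beta=1/(2^KW)$. Then $\psi(t)$ is a multiple of $\beta$. Take $\phi$ to be a multiple of $\beta$ as well. Since $\psi$ is 1-Lipschitz, either $t^*\le t$ or $t^*\ge t+\beta$.

Knowing $R^*$ within $\lambda^{K+1}\beta/3$ therefore decides whether $\psi(t)\le\phi$. Binary search on $\phi$ then computes $\psi(t)$ exactly. Finally,
$$\frac1\beta\Big(\psi\Big(\frac BW\Big)-\psi\Big(\frac{B+1}W\Big)\Big)=\#\Big\{a\in\{0,1\}^K\ \Big|\ \sum_k\omega_ka_k>B\Big\},$$
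and counting knapsack solutions is #P-hard (see Dyer and Frieze 1988).

*Part 2.* Take $K=2$, $\omega_1=\omega_2=1$ and $\phi=1/4$, and measure rewards in units of $\lambda^3$. We have $\psi(t)=1/2-3t/4$ on $[0,1/2]$. Hence $t^*=1/3$ and $R^*=4/3$. This value is attained by the policy that is uniform on the three sequences $01$, $10$ and $11$. The logging policy earns $5/4$.

A policy that depends only on the state and time plays $a_k=1$ independently, with probabilities $(1+e_k)/2$ for some $e_k\in[-1,1]$. The adversary can set $u=1$ on its most likely sequence and $u=0$ elsewhere. This sequence has probability at least $(1+e_1+e_2)/4$. The policy then earns at most
$$\frac32+\frac{e_1+e_2}4-\frac{1+e_1+e_2}4=\frac54.\qquad∎$$
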